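# Human Preference Elicitation with Fewer Queries Than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A query to a human annotator reveals feedback on a whole list of $K$ answers, so a preference model with $d$ features can sometimes be learned from as few as $d/K$ queries. Known guarantees for optimal designs over lists need at least $d$. We study the budgets in between, and ask how many queries an efficient algorithm needs to match the best design with $n$ queries. For the maximum prediction error, we show that $O(\sqrt{nd}) = O(n\sqrt K)$ queries suffice, and that the factor $\sqrt K$ is necessary unless $\mathrm{NP} \subseteq \mathrm{BPP}$. For the determinant, the optimal factor is only $(1+o(1))\ln K$. Thus the two objectives that the Kiefer-Wolfowitz theorem makes equivalent have exponentially different overheads at small budgets. Our main tool is a Kiefer-Wolfowitz theorem that holds at every budget. The results apply to both absolute and ranking feedback.

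## 1 Introduction

Reward models are trained on human feedback, which is expensive. Mukherjee et al. [1] proposed to collect it using an optimal design over lists. Each of $L$ questions is a list of $K$ answers, each answer has $d$ features, and a human either scores or ranks all answers in a queried list. Their matrix version of the Kiefer-Wolfowitz theorem [2] says that one distribution over lists both maximizes the determinant of the design matrix and minimizes the maximum prediction error. Their algorithm Dope queries lists according to that distribution, and rounding it costs up to $d(d+1)/2$ additional queries.

The dimension can be much larger than the budget. For instance, the outer-product features in [1] would have $d > 500\,000$ without a random projection. Better rounding methods [5–9] reduce the cost to $O(d)$. If a query returns a single number, this is the natural limit, because fewer than $d$ queries cannot identify the model. Lists are different, since $d/K$ of them may identify it. Between $d/K$ and $d$, the optimal distribution can be a poor guide, and even finding a design of a given size that identifies the model is NP-hard [3]. We therefore allow the algorithm a larger budget than its competitor and ask how much larger it has to be. To our knowledge, the best earlier answer was a factor of $O(d/n)$, which can be of order $K$.

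We make the following contributions:

1. We prove a Kiefer-Wolfowitz theorem for every budget (Section 3). It is meaningful even when all designs are singular, and it recovers an optimal design of [1] as the budget grows.
2. We give an algorithm that matches the maximum prediction error of the best $n$-query design using $O(\sqrt{nd})$ queries (Sections 4.1 and 4.2). With $O(n\sqrt K)$ queries, it matches the per-item error that controls the ranking loss.
3. We show that $\Omega(n\sqrt K)$ queries are necessary for efficient algorithms, even if they may lose a factor of $2^d$ in the error (Section 4.3).
4. We show that the best determinant can be matched with $n(\ln K + \ln\ln K + O(1))$ queries, which is optimal up to the second-order term (Section 5).

## 2 Setting

**Notation:** Let $[L] = \{1,\dots,L\}$ and let $\Delta^L$ be the set of distributions over $[L]$. We write $X^+$ for the pseudo-inverse, $x_+ = \max\{x,0\}$, and PSD for positive semi-definite. Features are rational, and running times are measured in the bit length of the input.

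**Setup:** We follow [1]. Item $k$ in list $i$ has a feature vector $x_{i,k} \in \mathbb R^d$ and mean reward $x_{i,k}^\top\theta_*$. List $i$ is represented by a matrix $A_i$. Under *absolute feedback*, its columns are the vectors $x_{i,k}$. Under *ranking feedback*, they are the differences $x_{i,j}-x_{i,k}$ for $j<k$. In both cases, $Q_i = A_iA_i^\top$ has rank at most $K$.

A *design* is a multiset $S$ of lists, and its covariance matrix is $\Sigma_S = \sum_{i\in S}Q_i$. We assume that $L\ge2$, $2\le K\le d$, $n\le d$, and that some design of size $n$ is non-singular. Hence
$$d/K\le n\le d .$$

**Objective:** We consider three criteria,
$$g(S)=\max_{i\in[L]}\operatorname{Tr}(A_i^\top\Sigma_S^{-1}A_i),\qquad h(S)=\max_{i\in[L]}\max_{a\in A_i}a^\top\Sigma_S^{-1}a,\qquad D(S)=\det\Sigma_S,$$
where $a$ ranges over columns, and $g(S)=h(S)=\infty$ if $\Sigma_S$ is singular. Let $g_n$, $h_n$, and $D_n$ be their best values over designs of size $n$. Repeating a design $c$ times divides $g$ and $h$ by $c$.

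These are the quantities through which the design enters the analysis of [1]. In both feedback models, the maximum prediction error of an estimate $\hat\theta$ is at most $g(S)\|\hat\theta-\theta_*\|_{\Sigma_S}^2$. For least squares under absolute feedback with standard Gaussian noise,
$$g(S)=\max_i\mathbb E\|A_i^\top(\hat\theta-\theta_*)\|_2^2,$$
and two items with gap $\Delta$ are misordered with probability at most $2\exp[-\Delta^2/(8h(S))]$.

The two closest related works are Sagnol [3] and Young [4]. Sagnol studied small designs with higher-rank matrices for the criteria $\operatorname{Tr}\Sigma_S^p$ with $p\in[0,1]$. He observed that the determinant and the variance criteria cannot be approximated at the same budget, and left them aside. Young matched the optimal cost of non-metric $k$-median, a scalar analogue of our determinant problem, with a logarithmically larger budget. Appendix C has a more detailed comparison.

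## 3 Kiefer-Wolfowitz at Every Budget

We start with an example. Take absolute feedback with $K=d$. Let $Q_i=e_ie_i^\top$ for $i\in[d]$ and $Q_{d+1}=I/(2d)$. The optimal distribution of [1] is uniform on the first $d$ lists, so Dope has a singular covariance matrix whenever $n<d$. Yet $n$ queries of list $d+1$ give $g=2d/n$. This is within a factor of two of optimal, because every non-singular design of size $n$ satisfies
$$d=\sum_{i\in S}\operatorname{Tr}(Q_i\Sigma_S^{-1})\le n\,g(S). \tag{1}$$

To handle small budgets, we need a substitute for $\operatorname{Tr}(Q\Sigma^{-1})$ that stays finite. For PSD matrices $Q$ and $\Sigma$, we define the *novelty* of $Q$ given $\Sigma$ as
$$\nu(Q\mid\Sigma)=\operatorname{Tr}\big(Q(\Sigma+Q)^+\big).$$
Thus $\nu(Q_i\mid\Sigma_S)$ is the prediction variance on list $i$ after that list is queried once in addition to $S$. It is a soft count of the directions in which list $i$ is more informative than all of $S$. The novelty behaves like a directed distance.

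**Lemma 1.** *Let $P,Q,\Sigma$ be PSD matrices.*

*(a) $\nu(Q\mid\Sigma)\in[0,d]$ is non-decreasing in $Q$ and non-increasing in $\Sigma$. If $\Sigma\succ0$, it is at most $\operatorname{Tr}(Q\Sigma^{-1})$.*

*(b) $\nu(Q+P\mid\Sigma)\le\nu(Q\mid\Sigma)+\nu(P\mid\Sigma)$.*

*(c) $\nu(Q\mid\Sigma)\le\nu(Q\mid P)+\nu(P\mid\Sigma)$.*

The lemma is proved in Appendix A.1. Our first theorem says that a random design can make the novelty of every list small.

**Theorem 2 (Kiefer-Wolfowitz at every budget).** *Let $T\ge1$ be an integer.*

*(a) There is $\pi\in\Delta^L$ such that a design $S$ of $T$ independent draws from $\pi$ satisfies*
$$\max_{i\in[L]}\mathbb E\,\nu(Q_i\mid\Sigma_S)\le\frac d{T+1}.$$

*(b) In expected time polynomial in $T$ and the input length, we can compute designs $S_1,\dots,S_R$ of size $T$ such that*
$$\max_{i\in[L]}\frac1R\sum_{t=1}^R\nu(Q_i\mid\Sigma_{S_t})\le\frac{3d}T.$$

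The proof is in Appendix A.2. It uses the fact that $T+1$ exchangeable lists share a total novelty of at most $d$. Claim (a) holds with equality when all $Q_i=I$. As $T\to\infty$, every limit point of the distributions in (a) is an optimal design in the sense of [1].

Theorem 2 is a matrix version of *stable lotteries* in committee selection [10, 11]. Suppose that the $Q_i$ are diagonal, with entries of very different magnitudes. View coordinates as voters and lists as candidates. Then $\nu(Q_i\mid\Sigma_S)$ essentially counts the voters who prefer candidate $i$ to everyone in committee $S$.

## 4 Matching the Best Prediction Error

We present the algorithm in Section 4.1, bound its prediction error in Section 4.2, and prove a matching lower bound in Section 4.3.

### 4.1 Algorithm Lope

Our algorithm is called **lo**ttery **p**lus **e**xchange (Lope). To treat $g$ and $h$ together, we give it PSD *targets* $P_1,\dots,P_N$, where each target $p$ has a list $i(p)$ with $P_p\preceq Q_{i(p)}$. The algorithm aims to minimize $\max_p\operatorname{Tr}(P_p\Sigma_S^{-1})$. Its parameters are as follows.

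| Criterion | Targets | $T$ | $\gamma_0$ |
|---|---|---|---|
| $g$ | $Q_i$ for all lists $i$ | $\lceil\sqrt{nd}\rceil$ | $d/n$ |
| $h$, absolute feedback | $aa^\top$ for all columns $a$ | $\lceil n\sqrt K\rceil$ | $d/(nK)$ |
| $h$, ranking feedback | $\frac K2aa^\top$ for all columns $a$ | $\lceil n\sqrt K\rceil$ | $d/(nK)$ |

Lope has two parts. First, it takes a design from Theorem 2. Second, it repairs that design using the exchange method of Fedorov [12]. During the repair, the added targets are weighted inversely to a guess $\gamma$ of the optimal error.

**Algorithm 1 (Lope).**

1. Compute $S_1,\dots,S_R$ as in Theorem 2(b). Let $m=\lceil12nd/T\rceil$ and $\bar P=\frac1N\sum_pP_p$.
2. For $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$, and for each $t\in[R]$:
   - Let $w=1/(4\gamma)$ and let $J$ be any multiset of $m$ targets. Maintain
   $$X=\frac{\bar P}{16\gamma}+\Sigma_{S_t}+w\sum_{j\in J}P_j.$$
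   - While some $p$ has $w\operatorname{Tr}(P_pX^{-1})>2$, replace the member $j\in J$ with the smallest $\operatorname{Tr}(P_jX^{-1})$ by $p$. If this multiplies $\det X$ by less than $3/2$, abandon the pair $(\gamma,t)$.
   - If the pair was not abandoned, output $S_t$ together with $\lceil w\rceil$ copies of list $i(j)$ for each $j\in J$, and stop.

### 4.2 Maximum Prediction Error

**Theorem 3 (Maximum prediction error).** *In both feedback models, Lope runs in expected polynomial time. With the parameters for $g$, it returns a design $S$ with*
$$|S|\le13\lceil\sqrt{nd}\rceil,\qquad g(S)\le32\,g_n.$$
*With the parameters for $h$, it returns a design $S$ with $|S|\le14\lceil n\sqrt K\rceil$ and $h(S)\le32\,h_n$.*

*Proof idea.* Let $O$ be an optimal design. By Theorem 2 and Lemma 1(b), some $S_t$ satisfies $\nu(\Sigma_O\mid\Sigma_{S_t})\le3nd/T$. So $O$ beats $S_t$ in only $O(nd/T)$ directions. We do not know these directions. However, Lemma 1(c) shows that exchanges among $O(nd/T)$ targets make progress until the error is near optimal. For $g$, the total size $T+O(nd/T)$ is smallest at $T\approx\sqrt{nd}$. The full proof is in Appendix A.3.

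Repeating the output $32$ times removes the loss in the error. Therefore, $O(\sqrt{nd})$ queries match $g_n$ and $O(n\sqrt K)$ queries match $h_n$. The first budget is $o(d)$ whenever $n=o(d)$. Neither budget depends on $L$ or on the conditioning of the features.

### 4.3 Lower Bound

**Theorem 4 (Lower bound).** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large fixed $K$, in both feedback models. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, on every instance and with probability at least $2/3$, a design $S$ with*
$$|S|\le c_0\,n\sqrt K,\qquad g(S)\le2^d\,g_n.$$
*The same holds for $h$.*

*Proof idea.* We use cancellations. Let $M$ be large. An item $t+Mf$ says little about direction $t$, because the uncertainty in direction $f$ hides it. Together with the item $Mf$, it reveals $t$. Such pairs encode the constraints of a label cover instance with average degree $\Theta(\sqrt K)$. We then place all vectors $f$ in a space that is small enough to be spanned by $O(n)$ lists. The full proof is in Appendix A.4.

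Since $\sqrt{nd}\le n\sqrt K$, Theorems 3 and 4 determine the worst-case overhead for both criteria. It is $\Theta(\sqrt K)$.

## 5 Matching the Best Determinant

This section is organized like Section 4. It shows that the determinant is much cheaper to match. Let $\kappa=d/n\in[1,K]$.

### 5.1 Algorithm Rope

Our second algorithm is called **r**idge-**o**ptimal **p**reference **e**licitation (Rope). It uses an approximate optimal design of [1] as a regularizer. Specifically, Lemma 7 in Appendix B computes a convex combination $V\succ0$ of the $Q_i$ such that $\operatorname{Tr}(Q_iV^{-1})\le4d$ for all $i$. Let $B=4nV$.

Let $\tau$ be the integer with $2^\tau\le D_n<2^{\tau+1}$. There are polynomially many candidates for $\tau$, so we can try all of them and keep the best output. The *deficit* of design $S$ at scale $\lambda\in\mathbb R$ is
$$\Gamma_\lambda(S)=\tau-\log_2\det(\Sigma_S+2^{-\lambda}B).$$
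Let $\beta=\log_2\det B-\tau$, and let $\mu_0$ be the smallest power of two that is at least $\max\{1,\beta/d\}$. We track the deficits on a grid of scales,
$$\mathcal G=\{\mu_02^j:0\le j\le\lceil2\log_2\kappa\rceil+2\},\qquad\Phi(S)=\sum_{\mu\in\mathcal G}\frac{\Gamma_\mu(S)_+}\mu .$$
Finally, let $F_j(X)=(1+\partial_z)^j\det(X+zV)\big|_{z=0}$.

**Algorithm 2 (Rope).**

1. Start with $S=\emptyset$. For $\lceil n\ln(\kappa|\mathcal G|)\rceil$ rounds, add the list $i$ that minimizes $\Phi(S+i)$.
2. For $j=44n-1,\dots,0$, add the list $i$ that maximizes $F_j(\Sigma_S+Q_i)$. Output $S$.

### 5.2 Determinant

**Theorem 5 (Determinant).** *In both feedback models, Rope runs in deterministic polynomial time and returns a design $S$ with*
$$|S|\le n\big(\ln\kappa+\ln(2\log_2\kappa+4)+45\big),\qquad D(S)\ge D_n.$$

The theorem is proved in Appendix A.5. The first step makes the deficit small at all scales at once. The second step replaces the regularizer with $O(n)$ actual queries.

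### 5.3 Lower Bound

The leading term in Theorem 5 is optimal. This follows directly from known results.

**Proposition 6.** *There is a constant $c_1$ such that, for all sufficiently large $K$ and in both feedback models, it is NP-hard to find a non-singular design of size at most $n(\ln K-c_1\ln\ln K)$.*

*Proof.* As in [3], represent a set of size at most $K-1$ by a list of standard basis vectors, padded with zero items. A design is non-singular exactly when its sets cover $[d]$. Trevisan [14] showed that set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$. The claim follows by trying all $n\le d$. ∎

## 6 Conclusions

We study optimal designs over lists when the budget is below the number of features. In this regime, the determinant and the maximum prediction error are no longer interchangeable. Matching the first efficiently costs a factor of $(1+o(1))\ln K$ in queries, while matching the second costs $\Theta(\sqrt K)$.

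Our work has several limitations. First, it is theoretical and our constants are not optimized. Second, for ranking feedback we optimize the covariance matrix of [1], which does not depend on $\theta_*$, and not the exact Fisher information. Third, the instances in Theorem 4 are badly conditioned, and the overhead may be smaller for well-conditioned features. Finally, a stable lottery can be rounded to a single committee with a constant loss [21]. We do not know whether the same holds for Theorem 2.

## References

[1] S. Mukherjee, A. Lalitha, K. Kalantari, A. Deshmukh, G. Liu, Y. Ma, and B. Kveton. Optimal design for human preference elicitation. NeurIPS, 2024. arXiv:2404.13895.

[2] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[3] G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental design. arXiv:1007.4152.

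[4] N. E. Young. An improved approximation algorithm for $k$-median. arXiv:2511.12230.

[5] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. arXiv:1711.05174.

[6] M. Singh and W. Xie. Approximation algorithms for D-optimal design. arXiv:1802.08372.

[7] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

[8] L. C. Lau and H. Zhou. A local search framework for experimental design. arXiv:2010.15805.

[9] M. K. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. ACM Transactions on Algorithms, 2016.

[10] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. ACM Transactions on Economics and Computation, 2020.

[11] M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. EC, 2025.

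[12] V. Fedorov. Theory of Optimal Experiments. Academic Press, 1972.

[13] M. Dereziński, F. Liang, and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.

[14] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.

[15] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. arXiv:2309.04099.

[16] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences, 1997.

[17] R. Raz. A parallel repetition theorem. SIAM Journal on Computing, 1998.

[18] U. Feige. A threshold of $\ln n$ for approximating set cover. Journal of the ACM, 1998.

[19] L. Gurvits. Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. Electronic Journal of Combinatorics, 2008.

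[20] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. JMLR, 2008.

[21] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. STOC, 2020.

## A Proofs

### A.1 Proof of Lemma 1

The range of $Q$ lies in that of $\Sigma+Q$, so $\nu(Q\mid\Sigma)=\lim_{\varepsilon\downarrow0}\nu(Q\mid\Sigma+\varepsilon I)$. It thus suffices to prove (a) for $\Sigma\succ0$. In that case,
$$\nu(Q\mid\Sigma)=\operatorname{Tr}\big(Q(\Sigma+Q)^{-1}\big)=d-\operatorname{Tr}\big(\Sigma(\Sigma+Q)^{-1}\big),$$
and (a) follows because matrix inversion reverses the PSD order.

By the definition of $\nu$,
$$\nu(Q+P\mid\Sigma)=\nu(Q\mid\Sigma+P)+\nu(P\mid\Sigma+Q).$$
By (a), the right-hand side is at most $\nu(Q\mid\Sigma)+\nu(P\mid\Sigma)$, which is (b). It is also at most $\nu(Q\mid P)+\nu(P\mid\Sigma)$, while the left-hand side is at least $\nu(Q\mid\Sigma)$. This is (c). ∎

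### A.2 Proof of Theorem 2

For $\pi\in\Delta^L$, let $f_i(\pi)=\mathbb E\,\nu(Q_i\mid\Sigma_S)$, where $S$ consists of $T$ independent draws from $\pi$. Let $\bar f(\pi)=\sum_i\pi(i)f_i(\pi)$. Draw $I_1,\dots,I_{T+1}$ independently from $\pi$ and let $\Sigma=\sum_jQ_{I_j}$. By symmetry,
$$\bar f(\pi)=\frac1{T+1}\,\mathbb E\sum_{j=1}^{T+1}\operatorname{Tr}(Q_{I_j}\Sigma^+)=\frac{\mathbb E\operatorname{rank}\Sigma}{T+1}\le\frac d{T+1}. \tag{2}$$

**Claim (a).** Each $f_i$ is a polynomial in $\pi$. Let $\delta_i(\pi)=(f_i(\pi)-\bar f(\pi))_+$. By Brouwer's theorem, the map
$$\pi(i)\mapsto\frac{\pi(i)+\delta_i(\pi)}{1+\sum_j\delta_j(\pi)}$$
has a fixed point $\pi$. Some $i$ in its support has $\delta_i(\pi)=0$. The fixed-point equation for that $i$ gives $\sum_j\delta_j(\pi)=0$. So $f_j(\pi)\le\bar f(\pi)$ for all $j$, and (2) completes the proof.

**Claim (b).** We use multiplicative weights. Let $R=\lceil10T\log_2L\rceil$ and start with $u_i=1$ for all $i$. In round $t$, let $\pi_t\propto u$, and sample designs of size $T$ from $\pi_t$ until one satisfies
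$$\sum_i\pi_t(i)\,\nu(Q_i\mid\Sigma_{S_t})\le2d/T.$$
By (2) and Markov's inequality, this takes at most two attempts in expectation. Then multiply each $u_i$ by $1+\nu(Q_i\mid\Sigma_{S_t})/d$.

The total weight grows by a factor of at most $1+2/T$ per round. Also, $1+x\ge2^x$ on $[0,1]$. Comparing one weight to the total after $R$ rounds gives
$$\frac1d\sum_{t=1}^R\nu(Q_i\mid\Sigma_{S_t})\le\log_2L+\frac{2R}{T\ln2}\le\frac{3R}T .$$
This concludes the proof. ∎

**The limit $T\to\infty$.** Suppose that the distributions in (a) converge to $\pi$ along a subsequence, and let $V_\pi=\sum_i\pi(i)Q_i$. For any $\varepsilon>0$,
$$d\ge T\,\mathbb E\,\nu(Q_i\mid\Sigma_S)\ge\mathbb E\operatorname{Tr}\big(Q_i((\Sigma_S+Q_i)/T+\varepsilon I)^{-1}\big)\to\operatorname{Tr}\big(Q_i(V_\pi+\varepsilon I)^{-1}\big).$$
Letting $\varepsilon\to0$ shows that $V_\pi\succ0$ and $\max_i\operatorname{Tr}(Q_iV_\pi^{-1})\le d$. This is the optimality condition of [1].

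### A.3 Proof of Theorem 3

Let $c(S)=\max_p\operatorname{Tr}(P_p\Sigma_S^{-1})$. In the three rows of the table, $c$ equals $g$, $h$, and $Kh/2$, respectively. Let $O$ be a design of size $n$ that minimizes $c$, and let $\gamma_*=c(O)$.

**Step 1: The parameters are valid.** The only non-trivial case of $P_p\preceq Q_{i(p)}$ is the last row. For $y_k=x_{i,k}^\top\theta$ with mean $\bar y$, and any $j\ne k$,
$$\theta^\top Q_i\theta=K\sum_{\ell=1}^K(y_\ell-\bar y)^2\ge\frac K2(y_j-y_k)^2.$$
In all rows, $\bar P$ is a positive multiple of $\sum_iQ_i$, and so $\bar P\succ0$. We also have $\gamma_*\ge\gamma_0$. In the first row, this is (1). In the other two, it follows from the equality in (1) and $\operatorname{Tr}(Q_i\Sigma_O^{-1})\le K\gamma_*$.

**Step 2: An output at guess $\gamma$ has $c(S)\le16\gamma$.** When the loop ends, $\operatorname{Tr}(P_pX^{-1})\le2/w=8\gamma$ for all $p$. Let $E=\bar P/(16\gamma)$. Then $\operatorname{Tr}(EX^{-1})\le1/2$, and hence $E\preceq X/2$. Since $wP_j\preceq\lceil w\rceil Q_{i(j)}$, the output satisfies
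$$\Sigma_S\succeq X-E\succeq X/2.$$
Thus $c(S)\le16\gamma$.

**Step 3: The algorithm stops at some $\gamma<2\gamma_*$.** By Lemma 1(b) and Theorem 2(b),
$$\frac1R\sum_{t=1}^R\nu(\Sigma_O\mid\Sigma_{S_t})\le\sum_{i\in O}\frac1R\sum_{t=1}^R\nu(Q_i\mid\Sigma_{S_t})\le\frac{3nd}T\le\frac m4 .$$
Fix $t$ with $\nu(\Sigma_O\mid\Sigma_{S_t})\le m/4$. Take the first guess $\gamma\ge\gamma_*$, which satisfies $\gamma<2\gamma_*$. Let $J$ be *any* multiset of $m$ targets and $W=w\sum_{j\in J}P_j$. By Lemma 1(a) and (c),
$$\operatorname{Tr}(WX^{-1})=\nu(W\mid E+\Sigma_{S_t})\le\nu(W\mid\Sigma_O)+\nu(\Sigma_O\mid\Sigma_{S_t})\le wm\gamma_*+\frac m4\le\frac m2 .$$
By Lemma 7(a), applied to the matrices $wP_p$, every exchange multiplies $\det X$ by at least $3/2$. So the pair $(\gamma,t)$ is not abandoned. With Step 2, we get $c(S)\le32\gamma_*$.

**Step 4: Size and running time.** The output has size $T+\lceil w\rceil m$, where $w\le1/(4\gamma_0)$. In the first row, $\lceil w\rceil=1$ and $m\le12T$. In the other two, $nK/d\ge1$ implies $\lceil w\rceil\le nK/d$. Using $K\le d$, we get
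$$\lceil w\rceil m\le\frac{12n^2K}T+\frac{nK}d\le12T+n\le13T.$$
Finally, $\gamma_*$ and all values of $\det X$ are positive rationals of polynomial bit length. So there are polynomially many guesses, and polynomially many exchanges per pair. ∎

### A.4 Proof of Theorem 4

A *label cover* instance is a bipartite graph with a map $\rho_e:[q]\to[q]$ on each edge. A labeling of the vertices satisfies edge $e=(u,v)$ if $\rho_e$ maps the label of the left vertex $u$ to that of the right vertex $v$. We use the following consequence of the PCP theorem and parallel repetition [17, 18]. There is an absolute constant $c\in(0,1]$ such that, for arbitrarily large constants $q$, it is NP-hard to distinguish these two cases on biregular graphs:

- **Yes:** Some labeling satisfies all edges.
- **No:** Every labeling satisfies at most a $q^{-c}$ fraction of the edges.

Copying vertices makes the graph regular and preserves the best satisfiable fraction [15, Lemma 10]. In this proof, $N$ denotes the number of vertices, which we may take to be large. Set
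$$C=\lceil32/c\rceil,\quad\alpha=\big\lfloor\sqrt{(K-1)/C}\big\rfloor,\quad k=C\alpha,\quad m=kN,\quad s=\alpha kN.$$
Choose $q$ large enough for Lemma 8. Sample $m$ edges independently and uniformly, and index them by $e\in[m]$. We treat absolute feedback first.

**Step 1: The lists.** The feature space is $\mathbb R^m\oplus\mathbb R^s$, so $d=m+s$. Let $t_1,\dots,t_m$ be the standard basis of the first summand. Give each pair $(e,b)\in[m]\times[q]$ its own integer $x\in[mq]$, and let $f_{e,b}=(1,x,\dots,x^{s-1})$ in the second summand.

Let $H=s(1+mq)^s$. By Lagrange interpolation at integer nodes, for any collection of at most $s$ vectors $f_{e,b}$, we can prescribe the inner products $f_{e,b}^\top\psi$ arbitrarily in $\{0,-1\}$ with some $\psi$ of norm at most $H$.

Let $M$ be a large integer, chosen in Step 4. At each vertex, split the incident sampled edges into as few groups of size at most $k$ as possible. In total, there are at most $2m/k+N=3N$ groups. We create three kinds of lists.

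- *Label lists.* There is one for each vertex $v$, group $G$ at $v$, and label $a\in[q]$. If $v$ is on the left, its items are $t_e+Mf_{e,\rho_e(a)}$ for $e\in G$. If $v$ is on the right, they are $Mf_{e,a}$ for $e\in G$.
- *Base lists.* These $N$ lists have $\alpha k$ items each and partition the standard basis of $\mathbb R^s$.
- *Test lists.* There is one for each $e\in[m]$, with the single item $Mt_e$.

Each list has at most $\alpha k\le K-1$ items, and we pad it to $K$ with zero items. Let $n=4N$. The base lists and any one label list per group span $\mathbb R^d$. So the instance satisfies the assumptions of Section 2.

**Step 2: The yes case.** Let $O$ consist of the base lists and, for each group, the label list given by a satisfying labeling. Then $|O|\le n$. For each $e$, the design contains both $t_e+Mf$ and $Mf$ for the same vector $f$. Since $(y+z)^2+z^2\ge y^2/2$, every $\theta=(\phi,\psi)$ satisfies
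$$\theta^\top\Sigma_O\theta\ge\|\phi\|_2^2/2+\|\psi\|_2^2 .$$
So $\Sigma_O\succeq I/2$. All items have norm at most $MH$, and therefore
$$h_n\le g_n\le2KM^2H^2. \tag{3}$$

**Step 3: The no case.** Assume the event in Lemma 8, which has probability at least $0.9$. Let $S$ be any design with $|S|\le\alpha N$, and let $Z$ be the set of vertex-label pairs of its label lists. Then $Z$ covers fewer than $m/4$ sampled edges. At most $\alpha N\le m/4$ sampled edges have their test list in $S$. Fix an $e$ that is in neither class.

The label lists in $S$ involve at most $\alpha Nk=s$ of the vectors $f$. Choose $\psi$ with $\|\psi\|_2\le H$ such that:

- $f_{e,b}^\top\psi=-1$ whenever $t_e+Mf_{e,b}$ is an item in $S$;
- $f^\top\psi=0$ for all other vectors $f$ involved in $S$.

Since $e$ is not covered, there is no $b$ for which both $t_e+Mf_{e,b}$ and $Mf_{e,b}$ are items of label lists in $S$. Therefore, $\theta=(t_e,\psi/M)$ is orthogonal to all items in the label and test lists of $S$. Only the base lists contribute to $\theta^\top\Sigma_S\theta$, which is thus at most $\alpha NH^2/M^2$. Either $\Sigma_S$ is singular and $g(S)=h(S)=\infty$, or the Cauchy-Schwarz inequality for the item $Mt_e$ gives
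$$g(S)\ge h(S)\ge\frac{(Mt_e^\top\theta)^2}{\theta^\top\Sigma_S\theta}\ge\frac{M^4}{\alpha NH^2}. \tag{4}$$

**Step 4: Conclusion.** Under ranking feedback, the same lists have matrices
$$Q_i'=KQ_i-\Big(\sum_jx_{i,j}\Big)\Big(\sum_jx_{i,j}\Big)^\top .$$
Every list has a zero item, so $Q_i\preceq Q_i'\preceq KQ_i$. The ranking criteria thus satisfy $g/K\le g'\le Kg$ and $g'/K^2\le h'\le g'$. In all cases, the yes and no values differ by a factor of at least $K^{-4}$ times the ratio of (4) to (3), that is, by at least
$$\frac{M^2}{2K^5\alpha NH^4}.$$
We choose $M$, of polynomial bit length, so that this exceeds $2^d$.

For large $K$, we have $\alpha N=\alpha n/4\ge c_0n\sqrt K$ with an absolute $c_0>0$. Given an algorithm as in the theorem, we run it and evaluate its output exactly. We accept if the output has size at most $\alpha N$ and its criterion is at most $2^d$ times the yes bound. This accepts with probability at least $2/3$ in the yes case and at most $0.1$ in the no case. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

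### A.5 Proof of Theorem 5

Since $\operatorname{Tr}(Q_iB^{-1})\le d/n$, the AM-GM inequality gives, for any design $S$ and $z\ge0$,
$$\det(\Sigma_S+zB)\le(|S|/n+z)^d\det B. \tag{5}$$
In particular, $D_n\le\det B$ and $\beta\ge0$. By simultaneously diagonalizing $\Sigma_S$ and $B$, we see that $\Gamma_\lambda(S)$ is non-decreasing and concave in $\lambda$. Moreover,
$$\Gamma_\lambda(S)\le\Gamma_\lambda(\emptyset)=\lambda d-\beta. \tag{6}$$

**Step 1: Scales on the grid.** Let $O$ attain $D_n$. Fix $S$ and $\mu$, and let $\delta_i=\Gamma_\mu(S)-\Gamma_\mu(S+i)\ge0$. The regularized log-determinant is submodular and $\Gamma_\mu(S+O)\le0$. Therefore, $\sum_{i\in O}\delta_i\ge\Gamma_\mu(S)_+$.

Adding $i$ decreases $\Gamma_\mu(S)_+$ by $\min\{\delta_i,\Gamma_\mu(S)_+\}$, and these decreases also sum over $O$ to at least $\Gamma_\mu(S)_+$. Summing over $\mu$ with weights $1/\mu$ shows that some $i\in O$ has $\Phi(S+i)\le(1-1/n)\Phi(S)$.

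By (6), $\Phi(\emptyset)\le d|\mathcal G|$. So the first step of Rope ends with $\Phi(S)\le n$. We now fix this $S$ and drop it from the notation. We have shown that $\Gamma_\mu\le n\mu$ for all $\mu\in\mathcal G$.

**Step 2: All scales.** Let $\Lambda=\max\mathcal G\ge4\kappa^2\mu_0$. We claim that $\Gamma_\lambda\le2n\lambda+n$ for all $\lambda\ge0$. There are three cases.

- If $\lambda\le\beta/d$, then $\Gamma_\lambda\le0$ by (6).
- If $\beta/d<\lambda\le\Lambda$, let $\mu$ be the smallest grid point with $\mu\ge\lambda$. Then $\mu\le\max\{1,2\lambda\}$ and $\Gamma_\lambda\le\Gamma_\mu\le n\mu$.
- Let $\lambda>\Lambda$. Since $|\mathcal G|\le2\log_2\kappa+4\le4\kappa$, we have $|S|/n\le\ln(4\kappa^2)+1\le4\kappa-1$. By (5),
$$\Gamma_0\ge-\beta-d\log_2(4\kappa)\ge-4\kappa d\mu_0\ge-n\Lambda .$$
By concavity, the slope of $\Gamma$ beyond $\Lambda$ is at most $(\Gamma_\Lambda-\Gamma_0)/\Lambda\le2n$. So $\Gamma_\lambda\le n\Lambda+2n(\lambda-\Lambda)$.

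This proves the claim. Let $r=\min\{2n,d\}\ge n$. The claim and (6) together give $\Gamma_\lambda\le r\lambda+n$ for all real $\lambda$. Since $B=4nV$, this means that
$$\det(\Sigma_S+zV)\ge2^{\tau-n}\Big(\frac z{4n}\Big)^r\qquad\text{for all }z>0.$$

**Step 3: Completion.** By Lemma 9 with $m=44n$, the final determinant is at least
$$2^{\tau-n}\Big(\frac{44n}{4n\,\mathrm e}\Big)^r\ge2^{\tau-n}4^n\ge2^{\tau+1}>D_n.$$
The output has at most $n\ln(\kappa|\mathcal G|)+45n$ lists.

All comparisons can be made exactly in polynomial time. Indeed, the grid points and their ratios $\Lambda/\mu$ are polynomially bounded integers, so $2^{\Lambda\Phi(S)}$ is a rational of polynomial bit length. The values $F_j(X)$ are read off the coefficients of $\det(X+zV)$. ∎

## B Supporting Lemmas

**Lemma 7 (Exchange).**

*(a) Let $X=Y+\sum_{j\in J}P_j\succ0$, where all terms are PSD and $\sum_{j\in J}\operatorname{Tr}(P_jX^{-1})\le|J|/2$. Let $P$ be PSD with $\operatorname{Tr}(PX^{-1})>2$. Replacing the $P_j$ with the smallest $\operatorname{Tr}(P_jX^{-1})$ by $P$ multiplies $\det X$ by at least $3/2$.*

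*(b) In polynomial time, we can compute a convex combination $V\succ0$ of the $Q_i$ with $\max_i\operatorname{Tr}(Q_iV^{-1})\le4d$.*

*Proof.* For PSD $Z$, we have $\det(I+Z)\ge1+\operatorname{Tr}Z$. If also $\operatorname{Tr}Z\le1$, then $\det(I-Z)\ge1-\operatorname{Tr}Z$.

The removed matrix has $\operatorname{Tr}(P_jX^{-1})\le1/2$. So $X'=X-P_j$ satisfies $0\prec X'\preceq X$ and $\det X'\ge\frac12\det X$. Moreover,
$$\det(X'+P)\ge\big(1+\operatorname{Tr}(PX^{-1})\big)\det X'\ge3\det X'.$$
This proves (a).

For (b), start with any non-singular design $J$ of size $2d$, and let $Y=0$. The sum of traces in (a) is always $d=|J|/2$. After polynomially many exchanges, $\operatorname{Tr}(Q_i\Sigma_J^{-1})\le2$ for all $i$. Take $V=\Sigma_J/(2d)$. ∎

The next lemma uses the notation of Appendix A.4. A set $Z$ of vertex-label pairs *covers* edge $e=(u,v)$ if it contains both $(u,a)$ and $(v,\rho_e(a))$ for some $a$.

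**Lemma 8 (Sampled label cover).** *Let $q$ be sufficiently large in terms of $\alpha$ and $c$. In the no case, with probability at least $0.9$, every $Z$ with $|Z|\le\alpha N$ covers fewer than $m/4$ of the sampled edges.*

*Proof.* It suffices to consider $|Z|=\alpha N$. Fix such a $Z$ and let $\ell=q^{c/3}$. At most $\alpha N/\ell$ vertices have more than $\ell$ labels in $Z$. By regularity, they touch at most a $2\alpha/\ell$ fraction of the original edges.

Give each vertex a uniformly random label among its labels in $Z$, or an arbitrary one if it has none. Every other covered edge is then satisfied with probability at least $\ell^{-2}$. So the fraction of original edges that $Z$ covers is at most
$$2\alpha/\ell+\ell^2q^{-c}=(2\alpha+1)q^{-c/3}\le q^{-c/4}.$$
The probability that $Z$ covers at least $m/4$ sampled edges is therefore at most $2^mq^{-cm/16}\le(2^Cq^{-2})^{\alpha N}$. There are $\binom{qN}{\alpha N}\le(3q)^{\alpha N}$ choices of $Z$. By the union bound, the failure probability is at most $(3\cdot2^C/q)^{\alpha N}\le0.1$. ∎

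**Lemma 9 (Completion).** *Let $V\succ0$ be a convex combination of the $Q_i$, let $X$ be PSD, and let $1\le r\le\min\{m,d\}$ be an integer. Suppose that, for some $b>0$, we have $\det(X+zV)\ge bz^r$ for all $z>0$. For $j=m-1,\dots,0$, add to $X$ the matrix $Q_i$ that maximizes $F_j(X+Q_i)$. Then the final determinant is at least $b(m/\mathrm e)^r$.*

*Proof.* We first show that the final determinant is at least the initial value of $F_m(X)$. For PSD $Y$ and $Q$,
$$\det(Y+Q)\ge\det Y+\operatorname{Tr}(\operatorname{adj}(Y)Q),$$
with equality if $Q$ has rank one. Let $v_1,v_2,\dots$ be independent Gaussian vectors with mean zero and covariance $V$. Let $Y_j=X+\sum_{t\le j}v_tv_t^\top$. By the equality case and induction, $F_j(X)=\mathbb E\det Y_j$. Averaging the inequality with the weights that define $V$ gives
$$\max_iF_j(X+Q_i)\ge\mathbb E\big[\det Y_j+\operatorname{Tr}(\operatorname{adj}(Y_j)V)\big]=F_{j+1}(X).$$
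This holds for every PSD $X$, and $F_0=\det$, so the claim follows.

Next, write $\det(X+zV)=\sum_ka_kz^k/k!$, so that $F_m(X)=\sum_k\binom mka_k$. This polynomial has degree $d$ and only real non-positive roots. By Newton's inequalities, the non-negative sequence $(a_k)$ is log-concave, and it has no internal zeros. The hypothesis, as $z\to0$, shows that its first non-zero term has index at most $r$. So $a_r>0$, and there is $t>0$ with $a_k\le a_rt^{k-r}$ for all $k$. Evaluating at $z=r/t$ gives
$$b(r/t)^r\le a_rt^{-r}\mathrm e^r.$$
Hence $F_m(X)\ge\binom mra_r\ge(m/r)^r\,b\,(r/\mathrm e)^r=b(m/\mathrm e)^r$. ∎

## C Related Work

Most approximation algorithms for exact designs assume rank-one observations and a budget of at least $d$ [5–8]. Sums of higher-rank matrices can be sparsified to $O(d)$ terms [9]. These works compare a design to a fractional one. That benchmark is unattainable when $n<d$, because all designs of size $n$ can be arbitrarily worse than the fractional optimum. We compare to the best actual design instead. Lemma 7 follows the local search analysis of Madan et al. [7]. Dereziński et al. [13] showed that a budget proportional to the effective dimension suffices when a prior is given. The second part of Lope is in that spirit, but our prior is made of queries that we choose and pay for.

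The symmetry argument in Theorem 2 comes from stable lotteries [10], including the version with independent draws [11]. What we add is the matrix notion of novelty and its triangle inequality, which turn stability into a guarantee on the prediction error.

Krause et al. [20] minimize a maximum variance with a logarithmically larger budget when variance reduction is submodular. Theorem 4 rules out such a guarantee for general lists, and the cancellations in its proof are exactly violations of submodularity. Encoding label cover by linear dependencies goes back to Arora et al. [16]. Lemma 8 adapts the subsampling argument of Lee and Manurangsi [15] to multiple labels per vertex.

The two phases of Rope follow Young [4], who greedily reduces a capped cost and then repairs the most expensive customers. In our notation, his overhead for the scalar problem is $1+2\ln\kappa$. Our regularizer plays the role of his cap. The sum of truncated deficits is borrowed from [20]. The completion step combines conditional expectations of determinants, as in [6], with a coefficient bound in the style of Gurvits [19].
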